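# The Latency Price of Resource Fairness in Preemptive LLM Serving

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the resource-fair model of batched LLM serving of Yao and Zhou (2026), requests may share a step only if their progress differs by at most $\alpha$ tokens. We determine what this constraint costs in total latency when arrivals are adversarial and lengths are unknown. We assume that requests can be paused and moved between workers at no cost, and that memory does not bind.

Consider $m$ workers, batch size $B\ge2$, lengths at most $P$, and $\Lambda=\max\{0,\log_2(P/(\alpha+1))\}$. At any fixed speed $1+\varepsilon\in(1,2)$, the worst-case ratio of fair latency to the unconstrained unit-speed optimum is $\Theta(1+\Lambda/m)$. A deterministic online policy that sees no lengths attains this bound, and no fair offline schedule beats it.

On one worker, we also compare with the best fair schedule. A large constant speed gives a constant competitive ratio. Below speed $9/8$, no online policy has a ratio bounded uniformly in $B$ and $P$, even if it knows the lengths.

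Finally, suppose that a step on one worker lasts as long as its max-driven cost, and that no single token costs more than a constant times the fixed step cost. Then a randomized online policy of speed $1+\varepsilon$ nearly eliminates the batching externality and is constant-competitive against a machine that has none.

**Keywords:** online scheduling, resource fairness, LLM serving

## 1. Introduction

An LLM server generates tokens in batches, and the requests in a batch can have very different context lengths. When the longest context determines the cost of a step, the shorter requests are served at a cost they did not cause. Yao and Zhou (2026) call this the *batching externality*. They limit it by requiring the requests in a batch to be within $\alpha$ tokens of one another. They analyze throughput on a backlog of requests whose lengths are known or lie in known intervals.

**Fairness as a source of delay.** In a running service, requests arrive over time and reveal their lengths only by finishing. A fair scheduler must then keep choosing between running a small batch and waiting for compatible requests that may never come. Yao and Zhou prove a lower bound for online arrivals and leave positive guarantees open. They measure latency experimentally, and they ask whether the difficulty fades with many servers at a fixed batch size. We give tight worst-case answers for latency.

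**The role of pausing.** Their algorithms never pause a request. Under that convention, fairness can raise latency by a factor linear in the maximum length $P$, even offline (Proposition 1). We therefore allow a request to be paused between tokens with its KV cache retained. The loss then becomes logarithmic in $P$.

### 1.1 Main Contributions

**The price of fairness.** Section 3 gives a deterministic $\alpha$-fair online policy that uses no length information. On $m$ workers of speed $1+\varepsilon$, its total latency is at most

$$
O(\varepsilon^{-1})\,\mathrm{OPT}_\infty+O\!\left(\varepsilon^{-2}+\varepsilon^{-3}\Lambda/m\right)W .
$$

Here $\mathrm{OPT}_\infty$ is the unit-speed offline optimum without the fairness constraint, and $W\le \mathrm{OPT}_\infty$ is the total number of tokens (Theorem 1). At any fixed speed below $B$, there are instances on which every fair schedule loses a factor $\Omega(1+\Lambda/m)$ (Theorem 2). Thus, with free migration, order $\Lambda$ workers are necessary and sufficient for fairness to cost only a constant factor.

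**A speed threshold against the fair optimum.** Section 4 takes one worker and requires the benchmark to be fair too. At a large absolute constant speed, a deterministic policy without length information is $5$-competitive for all $B$, $P$ and $\alpha$ (Theorem 3). At any fixed speed below $9/8$, every online policy has ratio $\Omega(\min\{B^{1/2},\Lambda^{1/3}\})$, even with randomization and known lengths (Theorem 4).

**Cost alignment without the logarithm.** Section 5 takes one worker, drops the hard constraint, and uses the batch cost of Yao and Zhou as the duration of a step. A randomized policy keeps the externality below an $\varepsilon/10$ fraction of every step. At speed $1+\varepsilon$ it is $O(\varepsilon^{-7}+\varepsilon^{-2}U)$-competitive against an externality-free machine, where $U$ is the largest cost of one token divided by the fixed step cost (Theorem 5).

### 1.2 Other Related Works

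**LLM inference and batching.** Jaillet et al. (2025) and Feng et al. (2026a,b) study latency under a KV-memory constraint, where any requests that fit may be batched. Guldogan et al. (2024) group requests by length to raise throughput. Christou et al. (2026) study the flow time of identical one-step jobs. For nonpreemptive batches with known lengths and a launch fee, Lu et al. (2026) show that the optimal deterministic ratio is one plus the ratio of the longest length to the shortest. Systems already implement token-level preemption (Wu et al. 2023), migration (Sun et al. 2024), and pausing a batch so that later requests can catch up (Choi et al. 2021).

**Flow time with extra speed.** Without extra speed, unknown lengths rule out a constant ratio even for $B=1$ (Motwani et al. 1994). Our first policy builds on Shortest Elapsed Time First, analyzed at speed $1+\varepsilon$ by Kalyanasundaram and Pruhs (2000). Chekuri et al. (2004) treat parallel machines. Sections 4 and 5 use processor sharing and charging by arrival rank, following Edmonds (2000) and Edmonds and Pruhs (2012).

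**Broadcast scheduling.** For $\alpha=0$, a step resembles broadcasting a page to at most $B$ clients, each of whom needs a prefix of the pages in order. Without capacities, speed $1+\varepsilon$ gives a constant ratio for single pages (Im and Moseley 2012) and for unordered sets of pages (Bansal et al. 2014). Those results followed constant-speed guarantees by Edmonds and Pruhs (2003) and Robert and Schabanel (2007). Im and Moseley (2013) treat capacitated single-page requests. Theorem 4 shows that the order requirement rules out a comparable $(1+\varepsilon)$-speed guarantee. Our logarithm is related to the logarithmic bandwidth bounds for stream merging (Eager et al. 2001).

## 2. Model

Request $j\in[n]$ has a release time $r_j\ge0$ and a length $o_j\in\{1,\dots,P\}$. Requests are indexed in order of release. As in Yao and Zhou (2026), the length counts prompt and output tokens, and the progress $a_j$ starts at zero. A request is *alive* from its release until its completion time $C_j$, when $a_j$ reaches $o_j$.

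There are $m$ workers. A worker of speed $s$ performs one step at a time, and each step lasts $1/s$. A step gives one token to each member of a batch of at most $B$ alive requests. A request takes part in at most one step at a time. Between steps it may be paused and then resumed on any worker.

**Fairness constraint.** For an integer $\alpha\ge0$, a schedule is *$\alpha$-fair* if every batch $S$ satisfies, at the start of its step,

$$
\max_{j\in S}a_j-\min_{j\in S}a_j\le\alpha .
$$

We write $h=\alpha+1$ and $\Lambda=\max\{0,\log_2(P/h)\}$.

**Scheduling policies.** An *online* policy learns of a request at its release. It is *non-clairvoyant* if it learns the length only at completion. None of our policies needs to know $P$.

**Objective and benchmarks.** The total latency is $F=\sum_j(C_j-r_j)$. Let $\mathrm{OPT}_\alpha$ be its minimum over $\alpha$-fair unit-speed schedules, and $\mathrm{OPT}_\infty$ its minimum over all unit-speed schedules. With $W=\sum_j o_j$,

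$$
n\le W\le \mathrm{OPT}_\infty\le \mathrm{OPT}_\alpha .
$$

A competitive ratio is the worst-case value of $F$ divided by the stated benchmark, so smaller is better. For a randomized policy we use $\mathbb E F$ on a fixed instance. The *price of fairness at speed $s$* is the worst-case ratio of the best $\alpha$-fair speed-$s$ latency to $\mathrm{OPT}_\infty$.

**Proposition 1 (Fairness without pausing).** *Let $m=1$, $B\ge2$, $s\ge1$ and $P\ge\max\{2h,8s\}$. On some instance, every $\alpha$-fair speed-$s$ schedule that runs each request without interruption has*

$$
F\ge \frac{P}{192s^2B}\,\mathrm{OPT}_\infty .
$$

*Proof of Proposition 1.* Release a unit request at each integer time in $[0,2P^2)$, and a request of length $P$ at each of the times $0,P,\dots,P^2-P$. Without the constraint nobody needs to wait, so $\mathrm{OPT}_\infty=3P^2$.

If at least $P/2$ long requests finish after time $2P^2$, then $F\ge P^3/2$. Otherwise at least $P/2$ finish by then. No unit request can run during the last $P/(2s)$ time units of any of these. At least $P/(8s)$ unit requests arrive in the first half of such an interval, and each waits at least $P/(4s)$. Any time lies in at most $B$ of the intervals. Hence $F\ge P^3/(64s^2B)$. ∎

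## 3. Fair Scheduling and Its Price

We first give the online policy and then a matching lower bound for offline schedules.

### 3.1 Lowest Cohort First (LCF)

LCF regroups requests whenever their progress has grown by a small factor. Most of its time goes to groups of size $B$, with the least advanced first. A small reserved share serves the requests left over.

Fix $\varepsilon\in(0,1]$ and put

$$
q=\lceil 10/\varepsilon\rceil,\qquad \delta=1/q,\qquad \sigma=\frac{1+\delta}{1-3\delta},\qquad s=(1+2\delta)\sigma .
$$

Then $s\le1+9\delta\le1+\varepsilon$. We run LCF at speed $s$, which a faster worker can imitate by idling.

Let $b_0=h$ and $b_i=b_{i-1}+\lceil\delta b_{i-1}\rceil$. An alive request is in the *base* if $a_j<h$, and in *zone* $i\ge1$ if $b_{i-1}\le a_j<b_i$. Since $(1+\delta)^q\ge2$, at most $Z=\lfloor q\Lambda\rfloor+1$ zones are ever used.

The *height* of a request is $a_j+1$ in the base and $b_i$ in zone $i$. A request in zone $i$ has $o_j\ge b_{i-1}+1$, so its height never exceeds $(1+\delta)o_j$.

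A *cohort* is a set of requests that start a zone together. A step of the cohort advances all its unfinished members. The cohort is dissolved when no alive member remains in the zone.

**Algorithm 1 (LCF).** Time is divided into slots of length $1/s$. A request that enters a zone waits at that zone's *gate*. Before every slot, update each gate as follows.

1. While at least $B$ requests wait there, form a *full cohort* from $B$ of them.
2. If some requests still wait and the zone has no partial cohort, make them a *partial cohort*. Append it to a queue shared by all zones.

The slots repeat in cycles of $q$ *main* slots followed by two *auxiliary* slots.

3. In a main slot, sort the base requests by increasing progress. Cut this list into groups of exactly $B$, omitting the final remainder. The *candidates* are these groups in order, followed by the full cohorts in increasing zone order. Run the first $m$ candidates, or all if there are fewer.
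4. In the first auxiliary slot, advance the $mB$ base requests of smallest index, or all if there are fewer.
5. In the second auxiliary slot, run the first $m$ partial cohorts in the queue, or all if there are fewer. Move those that are not dissolved to the back.

**Theorem 1 (Latency of LCF).** *For all $m,B\ge1$, $\alpha\ge0$ and $\varepsilon\in(0,1]$, LCF is deterministic, non-clairvoyant and $\alpha$-fair. It uses speed at most $1+\varepsilon$ and satisfies*

$$
F\le O(\varepsilon^{-1})\,\mathrm{OPT}_\infty+O\!\left(\varepsilon^{-2}+\varepsilon^{-3}\Lambda/m\right)W ,
$$

*with absolute implied constants.*

*Proof of Theorem 1.* Base requests have progress in $[0,\alpha]$, and the unfinished members of a cohort have equal progress. Thus LCF is fair.

Number the main slots by the integers, adding idle cycles before time zero. If $T_t$ is the start of main slot $t$, then

$$
T_t-T_u\le (t-u)/\sigma+2\qquad(u\le t). \tag{1}
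$$

Let $v_j$ be the first main slot starting at or after $r_j$. Put $D=1+2\lceil Z/m\rceil$.

The height of a candidate is the largest height of its alive members. Candidates are therefore listed by nondecreasing height. For an integer $y\ge1$, call a main slot *$y$-busy* if it runs $m$ candidates, all of height at most $y$.

Each step in a main slot has $B$ *seats*, one for each member of the candidate. A finished member keeps its seat until its cohort is dissolved. Label a seat by its holder's progress in the base, or by the common progress of the cohort. No request holds two seats with the same label. Consequently:

- Request $j$ holds at most $(1+\delta)o_j$ seats in total.
- It holds at most $y$ seats in candidates of height at most $y$.

**Lemma 1 (Slots that are not busy).**

*(a) If main slot $u$ is not $y$-busy, at most $mBD$ requests released by $T_u$ hold a seat, in slot $u$ or later, in a candidate of height at most $y$.*

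*(b) If $j$ is alive at $T_t$ with height $y$, at most $2qDy$ of the main slots $v_j,\dots,t-1$ are not $y$-busy.*

*Proof of Lemma 1.* (a) Heights never decrease. So at $T_u$ such a request is either alive with height at most $y$, or a finished member of a full cohort of height at most $y$. There are at most $m-1$ candidates of height at most $y$. Fewer than $B$ base requests of height at most $y$ lie outside them. Each zone has fewer than $2B$ requests at its gate or in its partial cohort. The total is at most $mB+2ZB\le mBD$.

(b) Request $j$ is served in at most $y$ of these slots. While it belongs to a full cohort, it is served in every main slot that is not $y$-busy.

Suppose $j$ is in the base and goes unserved in a main slot that is not $y$-busy. Then the base holds fewer than $mB$ requests, since otherwise $m$ groups of height at most $y$ would have run. From then on, $j$ is among the $mB$ base requests of smallest index, so it advances in every cycle until it leaves the base. This accounts for at most $qy$ further main slots before $t$.

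A partial cohort runs at least once in every $\lceil Z/m\rceil$ cycles. In zone $i$, request $j$ waits at the gate during at most one partial cohort and belongs to at most one more. This takes at most $2q\lceil Z/m\rceil(b_i-b_{i-1})$ main slots. Summing over the zones with $b_i\le y$, the total count is at most $y+qDy\le2qDy$. ∎

Fix an optimal unconstrained schedule, and let $A_t^*$ be its set of alive requests at $T_t$. Call a request that is alive under LCF at $T_t$ *old* if $t-v_j\ge4q^2DH_j$, where $H_j$ is its height at $T_t$.

**Lemma 2 (Old requests).** *At every main slot $t$, at most $(4q+1)|A_t^*|$ requests are old.*

*Proof of Lemma 2.* Let $X$ be the set of old requests outside $A_t^*$. We show that $|X|\le4q|A_t^*|$. For $u\le t$ define

$$
G_y(u)=\delta(t-u)-\#\{v\in[u,t): \text{main slot } v\text{ is not }y\text{-busy}\}.
$$

Let $u_y$ be its smallest maximizer, and set $\ell_y=t-u_y$ and $u_0=t$. Since $G_{y+1}-G_y$ is nonincreasing in $u$, we have $u_{y+1}\le u_y$. Maximality gives two further facts. Slot $u_y-1$ is not $y$-busy, and at least a $1-\delta$ fraction of the slots in $[u_y,u_{y-1})$ are $y$-busy.

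For $v<t$, let $\phi(v)$ be the least $y\ge1$ with $u_y\le v$, or $\infty$ if there is none. This function is nonincreasing in $v$. For $j\in A_t^*$, put $y_j=\phi(v_j)$ if $v_j<t$, and $y_j=\infty$ otherwise.

Fix a value $y$ that is the height of some member of $X$.

*Step 1: an upper bound on the heights in $X$.* Let $j\in X$ have $H_j\le y$. By Lemma 1(b) and the definition of an old request,

$$
\delta\ell_y\ge G_y(u_y)\ge G_{H_j}(v_j)\ge\delta(t-v_j)/2 .
$$

Thus $t-v_j\le2\ell_y$. Taking $H_j=y$ shows that $\ell_y\ge2q^2Dy$. By (1), $T_t-r_j\le2\ell_y+3\le3\ell_y$.

The optimum therefore processes all these requests entirely within $[T_t-3\ell_y,T_t]$. It processes at most $mB$ tokens per unit time, so

$$
\sum_{j\in X:\,H_j\le y}H_j\le 3(1+\delta)mB\ell_y\le4mB\ell_y . \tag{2}
$$

*Step 2: a lower bound from the seats.* Consider the slots $v\in[u_y,t)$ that are $\phi(v)$-busy. They contain at least $(1-\delta)mB\ell_y$ seats, whose holders are of three kinds.

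- Requests released by $T_{u_y-1}$ hold at most $mBDy$ of these seats, by Lemma 1(a).
- Later requests outside $A_t^*$ are processed entirely within $[T_{u_y-1},T_t]$ by the optimum. By (1), they hold at most $(1+\delta)mB(\ell_y/\sigma+3)\le(1-3\delta)mB\ell_y+4mB$ seats.
- A later request $j\in A_t^*$ that holds a seat has $y_j\le y$. It appears only in slots $v\ge v_j$, where the candidates considered have height at most $\phi(v)\le y_j$. It holds at most $y_j$ seats.

Since $Dy+4\le3Dy\le\delta\ell_y$, these bounds give

$$
\delta mB\ell_y\le\sum_{j\in A_t^*:\,y_j\le y}y_j . \tag{3}
$$

*Step 3: summation over heights.* By (2) and (3),

$$
\sum_{j\in X:\,H_j\le y}H_j\le4q\sum_{j\in A_t^*:\,y_j\le y}y_j .
$$

This extends to every integer $y\ge1$, because the left side changes only at heights in $X$ and the right side is nondecreasing. Multiply by $1/y-1/(y+1)$ and sum over $y$. The result is $|X|\le4q|A_t^*|$. ∎

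We now finish the proof of the theorem. If $j$ is alive at the start of $k_j$ main slots, its latency is at most $k_j+3$ by (1). It fails to be old in at most $8q^2Do_j$ of those slots. Also, $\sum_t|A_t^*|\le s\,\mathrm{OPT}_\infty+n\le3\,\mathrm{OPT}_\infty$. Lemma 2 gives

$$
F\le3(4q+1)\,\mathrm{OPT}_\infty+(8q^2D+3)W .
$$

The theorem follows from $D\le5+2q\Lambda/m$. ∎

### 3.2 A Matching Lower Bound

The lower bound uses many length scales, each with sparse arrivals. Different scales can share very few fair steps. Batching within a scale requires waiting for that scale's next arrival.

**Theorem 2 (Cost of fairness).** *Let $1\le s<B$. For all $m$, $P$ and $\alpha$, there is an instance on which every $\alpha$-fair speed-$s$ schedule has*

$$
F\ge c_s(1+\Lambda/m)\,\mathrm{OPT}_\infty ,
$$

*where $c_s>0$ depends only on $s$.*

*Proof of Theorem 2.* We use a standard busy-period estimate, which is needed again in Section 4.

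**Lemma 3 (Priority to small scales).** *A unit-speed processor receives tasks with integer release times and lengths. The tasks belong to $k$ classes with scales $x_{i+1}\ge2x_i$. Class $i$ releases total length at most $wx_i$ in each period $[l\theta x_i,(l+1)\theta x_i)$, $l=0,1,\dots$. If $kw/\theta\le\rho<1$, then preemptive priority to smaller classes finishes each class-$i$ task within $4wx_i/(1-\rho)$ of its release.*

*Proof of Lemma 3.* The task's lifetime lies in a maximal interval during which work of classes at most $i$ is pending. The length $t$ of this interval equals the work of those classes released in it. Hence

$$
t\le\sum_{i'\le i}\left(\frac{t}{\theta x_{i'}}+2\right)wx_{i'}\le\rho t+4wx_i . \qquad ∎
$$

Let $b=\lfloor s\rfloor+1\le B$. Choose an integer $R\ge3$, depending only on $s$, such that

$$
\eta:=1-\frac{s}{b(1-1/R)(1-2/R)}>0 .
$$

Put $k=\lfloor\Lambda/(bm(R-1)\log_2R)\rfloor$. If $k=0$, then $\Lambda/m$ is bounded in terms of $s$, and a single request gives ratio at least $1/s$.

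Otherwise let $K=bm(R-1)k$, $\theta=Rk$, $x_i=R^ih$ for $1\le i\le K$, and $T=\theta x_K$. Then $x_K\le P$. Class $i$ releases one request of length $x_i$ at the start of each period of length $\theta x_i$ in $[0,T)$.

*The unconstrained schedule.* Treat $b$ batch positions on each worker as separate processors, and give $(R-1)k$ classes to each. Lemma 3 with $w=1$ and $\rho=1-1/R$ bounds each class-$i$ latency by $4Rx_i$. Thus $\mathrm{OPT}_\infty\le4RKT/\theta$.

*Any fair schedule.* Call a request *punctual* if it finishes within its period, and let $f_i$ be the punctual fraction of class $i$. Assign to each punctual class-$i$ request the $(1-2/R)x_i$ steps that it begins with progress at least $2x_i/R$.

No step is assigned twice. Punctual requests of the same class have disjoint lifetimes. A request of a smaller class has progress below $x_i/R$, so sharing an assigned step would create a gap greater than $x_i/R\ge h$.

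All assigned steps lie in $[0,T]$. Therefore $\sum_i f_i(1-2/R)T/\theta\le smT$, which says that $\sum_i f_i\le(1-\eta)K$. Every other class-$i$ request has latency at least $\theta x_i$. Hence

$$
F\ge\sum_i(1-f_i)T\ge\eta KT\ge\frac{\eta k}{4}\,\mathrm{OPT}_\infty . \qquad ∎
$$

**Corollary 1 (Tight price of fairness).** *Fix $\varepsilon\in(0,1)$ and let $B\ge2$. At speed $1+\varepsilon$, the price of fairness is $\Theta(1+\Lambda/m)$. The optimal competitive ratio of an $\alpha$-fair online policy against $\mathrm{OPT}_\infty$ has the same order, with or without randomization or knowledge of lengths. The implied constants depend only on $\varepsilon$.*

**Remark 1 (Stochastic arrivals).** Theorem 1 holds on every finite arrival sequence. It therefore applies to each sample path of any stochastic workload over a finite horizon.

## 4. Theoretical Extensions: Competing with the Best Fair Schedule

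We now take $m=1$ and compare with $\mathrm{OPT}_\alpha$. This removes the cost of the constraint and leaves the cost of deciding online. A constant ratio becomes possible, but only at a speed bounded away from one.

### 4.1 A Constant Ratio at Constant Speed: Catch-Up (CU)

Requests that the optimum serves together can become separated under an online policy. Each fragment may then pay for the same range of progress. CU limits this by having advanced requests help pay for the requests behind them.

In this section, zone $0$ is the progress range $[0,h)$, and zone $i\ge1$ is $[2^{i-1}h,2^ih)$. Their widths are $\ell_0=h$ and $\ell_i=2^{i-1}h$.

A *move* gives one token to each member of a fixed set $S$ in one zone, using $\lceil|S|/B\rceil$ steps. Progress, changes of zone and completions are recorded only when the move ends. A request is *present* from its release until its completion is recorded. Let $N$ be the number of present requests and $n_i$ the number in zone $i$. Put

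$$
\mu_i=\sum_{i'\ge i}(2/3)^{i'-i}n_{i'},\qquad \rho_i=\min\{B,\mu_i\}.
$$

**Algorithm 2 (CU).** Each zone has a credit balance, initially zero. In each slot of length $1/s$:

1. Every nonempty zone with no move under way starts one. In zone $0$ the move takes all requests of the zone. In any other zone it takes all those of largest progress.
2. Every nonempty zone $i$ receives credit $\mu_i/(3N)$.
3. The lowest zone with credit at least one, if any, pays one credit and runs the next step of its move. If the zone then becomes empty, its credit is reset to zero.

**Theorem 3 (Competitive ratio of CU).** *Let $m=1$. For all $B$ and $\alpha$, CU is deterministic, non-clairvoyant and $\alpha$-fair. At speed $s=3072$ it satisfies $F\le5\,\mathrm{OPT}_\alpha$.*

We have not optimized the speed. What matters here is that it is independent of every parameter.

*Proof of Theorem 3.* Fairness follows as for LCF. Below, $N$, $\mu_i$ and $\rho_i$ are evaluated at the start of a slot. A request's *stay* in a zone is the set of slots at whose start it is recorded there.

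**Lemma 4 (Crossing a zone).** *The sum of $\rho_i/N$ over a request's stay in zone $i$ is at most $36\ell_i$. The sum of $\rho_0/N$ over one move of zone $0$ is at most $12$.*

*Proof of Lemma 4.* Deposits total at most one per slot. By induction, the balances of zones $0,\dots,i$ total at most $i+1$ after every slot, even before a reset. Indeed, either one of these zones pays a credit in the slot, or each of their balances is below one.

During a move of $g$ steps, $\rho_i\le2\mu_i/g$. This is clear for $g=1$, and for $g\ge2$ we have $\mu_i>(g-1)B\ge gB/2$. So in each slot of the move, $\rho_i/N$ is at most $6/g$ times the deposit.

In a zone $i\ge1$, call a *run* the sequence of moves that takes one set of requests from the start of the zone until all have left it. In zone $0$, regard each move as a run. The step counts in a run satisfy $g_1\ge\dots\ge g_p$. Let $e_0,\dots,e_p\in[0,i+1]$ be the zone's balances at the move boundaries, with $e_p$ taken before any reset. Summation by parts bounds the sum of $\rho_i/N$ over the run by

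$$
6\sum_{k=1}^p\frac{g_k+e_k-e_{k-1}}{g_k}\le6(p+i+1).
$$

In zone $0$ this is $12$ per move, and a stay meets at most $h+1$ moves. In zone $i\ge1$ a stay meets at most two runs, each with $p\le\ell_i$. Since $i+1\le2\ell_i$, the lemma follows. ∎

Fix an optimal fair schedule with completion times $C_j^*$. Let $\pi_j$ be the sum of $1/N$ over the slots that start at or after $C_j^*$ with $j$ still present. For a set $Y$ of requests, let $\omega(Y)$ count the optimal steps that contain a member of $Y$.

**Lemma 5 (Charging to optimal steps).** *For every set $Y$, $\sum_{j\in Y}\pi_j\le768\,\omega(Y)$.*

*Proof of Lemma 5.* Write $\omega=\omega(Y)$, and note that $\sum_{j\in Y}o_j\le B\omega$.

*Long requests.* For $i\ge1$, let $Y_i$ contain the members of $Y$ with $\ell_i<o_j\le2\ell_i$. Let $\nu_i$ be the largest number of pairwise disjoint windows $[r_j,C_j^*]$ among them.

Each such request crosses all of zone $i-1$, whose width is at least $\ell_i/2$. A fair step meets at most two zones. Hence $\sum_i\nu_i\ell_i\le4\omega$.

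The windows of $Y_i$ can be pierced by $\nu_i$ time points. We can therefore partition $Y_i$ into at most $\nu_i+|Y_i|/B$ groups, each of size at most $B$ and with a time common to all its windows.

Fix a group and consider the slots starting at or after its common time. All members have been released by then. If $k$ members are present and the lowest is in zone $d\le i$, then $\rho_d\ge(2/3)^{i-d}k$. The slots in which the lowest member is in zone $d$ all belong to one request's stay there: take any member that is in zone $d$ in the last such slot. By Lemma 4, the group's total $\pi_j$ is at most

$$
36\sum_{d=0}^{i}(3/2)^{i-d}\ell_d\le144\,\ell_i .
$$

The long requests thus contribute at most $576\,\omega+144\sum o_j/B$, with the sum taken over those requests.

*Short requests.* Let $Y_0$ contain the members of $Y$ with $o_j\le h$ and $\pi_j>0$. Number the moves of zone $0$ consecutively. The moves that meet the stay of $j\in Y_0$ form an interval $I_j$ with $|I_j|\le o_j+1\le2o_j$.

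If $k$ members of $Y_0$ are present, then $k\le\rho_0(1+k/B)$. By Lemma 4,

$$
\sum_{j\in Y_0}\pi_j\le12\Big|\bigcup_{j\in Y_0}I_j\Big|+\frac{24}{B}\sum_{j\in Y_0}o_j .
$$

Choose pairwise disjoint intervals $I_j$ that cover at least half of the union. This is possible because a minimal subcover splits into two disjoint families.

Suppose a chosen $I_j$ precedes a chosen $I_{j'}$. Since $\pi_j>0$, some slot in the stay of $j$ starts at or after $C_j^*$. Request $j'$ has not been released when that slot starts, so $r_{j'}>C_j^*$. The chosen requests therefore use disjoint optimal steps, and their lengths total at most $\omega$. The union has size at most $4\omega$.

Adding the two contributions gives at most $(576+48+144)\omega=768\,\omega$. ∎

Let $N(t)$ count the present requests at time $t$, and let $\tilde F=\int N(t)\,dt\ge F$. The *rank* of a present request is its position among the present requests in increasing index order. Define $\lambda_j=\min\{N(t):r_j\le t\le C_j^*\}$. Then

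$$
\text{at any time }t\ge C_j^*\text{ when }j\text{ is present, its rank is at most }\lambda_j , \tag{4}
$$

because every request counted by that rank was present throughout $[r_j,t]$.

An optimal step containing a request with $\lambda_j\ge k$ lies within the time set $\{N\ge k\}$. Lemma 5 gives

$$
\sum_j\lambda_j\pi_j=\sum_{k\ge1}\ \sum_{j:\lambda_j\ge k}\pi_j\le768\sum_{k\ge1}\big|\{t:N(t)\ge k\}\big|=768\,\tilde F .
$$

In every slot with $N>0$, we have $N\le2\sum_j\operatorname{rank}(j)/N$. Sum this over the slots. There are at most $s\,\mathrm{OPT}_\alpha+n$ terms for which the slot starts before $C_j^*$, and each contributes at most $2$. By (4), the other terms contribute at most $2\sum_j\lambda_j\pi_j$. Finally, $s\tilde F$ exceeds the sum of $N$ over all slots by at most $n$. Hence

$$
s\tilde F\le1536\,\tilde F+2s\,\mathrm{OPT}_\alpha+3n .
$$

At $s=3072$ this gives $\tilde F\le5\,\mathrm{OPT}_\alpha$. ∎

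### 4.2 Small Extra Speed Does Not Suffice

Suppose an urgent group is half finished when a single request arrives behind it. Bringing that request forward saves steps if no other request comes. It wastes steps if a later request could have accompanied it from the start. We repeat this choice at many scales.

**Theorem 4 (Lower bound below speed $9/8$).** *Let $m=1$ and fix $1\le s<9/8$. Every $\alpha$-fair online policy of speed $s$ has competitive ratio*

$$
\Omega\big(\min\{B^{1/2},\Lambda^{1/3}\}\big)
$$

*against $\mathrm{OPT}_\alpha$, with a constant depending only on $s$. This holds even if the policy is randomized and learns each length at release.*

*Proof of Theorem 4.* Choose $\rho<1$ and an integer $R\ge4$ such that $(9/2-5\eta)\rho/4>s$, where $\eta=3/R$. Let $a$ be the largest integer satisfying $a^2+a\le B$ and $1+a^3\log_2R\le\Lambda$. We may assume that $a$ exists and is large in terms of $s$, since otherwise the trivial bound $1/s$ suffices.

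Put $\theta=3a^3$, $K=\lfloor\rho\theta/4\rfloor$, $x_i=R^ih$ for $1\le i\le K$, and $T=\theta x_K$. Then $2x_K\le P$, and

$$
(9/2-5\eta)K/\theta\ge s+\beta \tag{5}
$$

for some $\beta>0$ depending only on $s$.

For each scale $x=x_i$, divide $[0,T)$ into periods of length $\theta x$. Each period contains a *gadget* with its own independent fair coin. Times in the table are measured from the start of the period.

| Release time | Requests | Target |
|---|---|---|
| $0$ | $a^2$ *heavy* requests of length $x$ | One finishes by $ax$ |
| $0$ | $a$ *medium* requests of length $2x$ | One finishes by $a^2x$ |
| $ax$ | One *light* request of length $2x$ | Finishes by $2a^3x$ |
| $a^2x$, on heads only | One request of length $2x$ | Finishes by $2a^3x$ |
| $2a^3x$, on tails only | One request of length $x$ | Finishes by $3a^3x$ |

The targets are used only in the analysis. A gadget that misses one is *late*, and its requests then have total latency at least $a^3x$. If $x_G$ denotes the scale of gadget $G$, then $\sum_Gx_G=KT/\theta\le T$.

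*The offline schedule.* On heads, run the heavy and medium requests together, and pair the light request with the last one. On tails, run the heavy requests alone, the medium and light requests together, and the last request alone.

Treat each group as a task, released when its last member arrives. Its members advance in lockstep, so the schedule is fair. In either case the tasks have total length $4x$. By Lemma 3, each finishes within $16x/(1-\rho)$ of its release. Waiting for the groups to assemble adds at most $a^2x$ to the gadget's latency. Thus $\mathrm{OPT}_\alpha=O(a^2T)$ for every outcome of the coins.

*The online policy.* A step is *private* to a gadget if it lies within the gadget's period and contains one of its requests at progress at least $\eta x$. Requests of smaller scales have progress below $2x/R$. By fairness, no step is private to two gadgets.

Let $z\in[0,2x]$ be the number of tokens that the light request receives in steps starting before time $a^2x$. It is independent of the gadget's coin. If the gadget is not late, it has the following private steps.

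1. At least $x-\eta x$ steps for a heavy request, ending by $ax$.
2. At least $\min\{z,x\}-\eta x$ steps for the light request at progress below $x$, starting in $[ax,a^2x)$.
3. At least $x-\eta x$ steps for a medium request at progress at least $x+\eta x$, ending by $a^2x$.
4. On heads, at least $2x-\eta x$ steps for the last request. On tails, at least $2x-z-\eta x$ steps for the light request, followed by at least $x-\eta x$ for the last request. All of these start at or after $a^2x$.

Family 3 is disjoint from families 1 and 2 by fairness. All other pairs are separated in time. The number of private steps is therefore at least

$$
X=(4-5\eta)x+\min\{z,x\}+\mathbf 1_{\text{tails}}\,(x-z).
$$

Define $X$ by this formula whether or not the gadget is late. Always $X\le5x$. Since $\min\{z,x\}\ge z/2$, independence gives $\mathbb EX\ge(9/2-5\eta)x$.

If gadget $G$ is late with probability $p_G$, its expected number of private steps is thus at least $(9/2-5\eta-5p_G)x_G$. At most $sT$ steps lie in $[0,T]$, so (5) implies $\sum_Gp_Gx_G\ge\beta T/5$. Hence $\mathbb EF\ge\beta a^3T/5$. Some fixed outcome of the coins gives ratio $\Omega(a)$. ∎

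## 5. Cost Alignment under Max-Driven Step Times

The fairness constraint is a means of limiting the batching externality. We now pursue that aim directly on one worker. Using the cost function of Yao and Zhou (2026) as a running time, a unit-speed step with batch $S$, $|S|\le B$, lasts

$$
c+\tau|S|\max_{j\in S}y_j ,\qquad c,\tau>0 .
$$

Here $y_j>0$ is the observed context length for the next token of request $j$. It may include an arbitrary initial prompt. Let $U$ be the largest value of $\tau y_j/c$ over all tokens. The parameters in their profit experiment give $U\le2$.

The benchmark $\mathrm{OPT}_{\rm add}$ is the optimal offline latency on an ideal unit-speed worker with batch size $B$ and step time $c+\tau\sum_{j\in S}y_j$. The difference between the two step times is the externality.

Rescale time so that $c=1$. Call $u_j=\tau y_j$ the *weight* of the next token of $j$, and write $u(S)=\max_{j\in S}u_j$ and $d(S)=1+|S|u(S)$. With $\delta=\varepsilon/10$, call a set $S$

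- *aligned* if $|S|u(S)\le\delta$ or $u(S)\le(1+\delta)\min_{j\in S}u_j$;
- *saturated* if $|S|=B$ or $|S|u(S)\ge1/\delta$.

**Algorithm 3 (Aligned Sampling).** Whenever the worker is free and $N>0$ requests are alive:

1. Take the $M=\lceil\delta N\rceil$ alive requests of largest index, and sort them by nonincreasing weight.
2. Cut the list greedily into groups. Close a group when it is saturated, when the next request would make it unaligned, or when the list ends.
3. Run one group $S$, chosen with probability proportional to $|S|/d(S)$.

Restricting service to the latest arrivals is the rule of Edmonds and Pruhs (2012).

**Theorem 5 (Latency and externality).** *Let $\varepsilon\in(0,1]$. Aligned Sampling is non-clairvoyant, and the externality of each step is at most $\varepsilon/10$ times that step's ideal cost. At speed $s=1+\varepsilon$,*

$$
\mathbb EF\le O(\varepsilon^{-7}+\varepsilon^{-2}U)\,\mathrm{OPT}_{\rm add},
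$$

*with an absolute implied constant.*

*Proof of Theorem 5.* Every group is aligned, which proves the externality bound. Every group also has $d(S)\le\Delta:=1+1/\delta+U$. Put $w_j=u_j+1/B$ and $\gamma=\delta^4/4$.

**Lemma 6 (Structure of the groups).** *In a saturated group, every member satisfies $d(S)/|S|\le(1+\delta)^2w_j$. The unsaturated groups of size at most $\gamma M$ contain at most $\delta M$ requests in total.*

*Proof of Lemma 6.* If $|S|=B$, either form of alignment gives $d(S)/B\le(1+\delta)w_j$. If $|S|u(S)\ge1/\delta$, then $d(S)/|S|\le(1+\delta)u(S)\le(1+\delta)^2u_j$.

Now consider an unsaturated group other than the last, and write $u=u(S)$. The next request would have broken its alignment. Hence $\delta/(2u)<|S|<1/(\delta u)$, and every later weight is below $u/(1+\delta)$.

If also $|S|\le\gamma M$, then $u>\delta/(2\gamma M)$. The sizes of these groups therefore total at most

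$$
\frac{2\gamma M}{\delta^2}\sum_{i\ge0}(1+\delta)^{-i}=\frac{\delta(1+\delta)}{2}M .
$$

The last group adds at most $\gamma M$, so the total is at most $\delta M$. ∎

Let step $k$ begin with $N_k$ alive requests and run batch $S_k$. Put $d_k=d(S_k)$ and $G=\mathbb E\sum_kN_kd_k$. A new request waits for at most one step before it is counted, so

$$
s\,\mathbb EF\le G+n\Delta . \tag{6}
$$

Charge $N_kd_k/|S_k|$ to each member of $S_k$. Conditional on the past, each of the $M$ selected requests has the same expected charge, namely $N_k\,\mathbb E[d_k\mid\text{past}]/M$.

Fix an optimal ideal schedule. Every token takes at least one time unit in it, so $n\le W\le\mathrm{OPT}_{\rm add}$. At each step, put each selected request in the first case below that applies.

*Case 1: it is still alive in the ideal schedule.* Its expected charge is at most $\mathbb E[d_k\mid\text{past}]/\delta$. The steps starting in $[r_j,C_j^*)$ have $\sum d_k\le s(C_j^*-r_j)+\Delta$. This case contributes at most $(2+\Delta)\,\mathrm{OPT}_{\rm add}/\delta$.

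*Case 2: its group is unsaturated and has size at most $\gamma M$.* By Lemma 6, this case contributes at most $\delta G$.

*Case 3: its group is unsaturated and larger.* Here $d(S)\le2/\delta$ and $N_k\le M/\delta$. Each processed token is charged at most $8\delta^{-6}$. This case contributes at most $8\delta^{-6}W$.

*Case 4: its group is saturated.* A selected request has rank at least $N_k-M+1\ge(1-\delta)N_k$. Define $\lambda_j$ as in Section 4.1, with $N(t)$ now counting alive requests. By (4) and Lemma 6, each processed token is charged at most $(1+\delta)^2w_j\lambda_j/(1-\delta)$.

An ideal step lasts at least the sum of $w_j$ over its tokens. During that step, $N(t)\ge\lambda_j$ for each of its members. Thus the sum of $w_j\lambda_j$ over all tokens is at most $\int N(t)\,dt=F$. This case contributes at most $(1+\delta)^2\,\mathbb EF/(1-\delta)$.

Since $(1+\delta)^2/(1-\delta)^2\le1+5\delta$ for $\delta\le1/10$, the four cases give

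$$
G\le(1+5\delta)\,\mathbb EF+O(\delta^{-6}+U/\delta)\,\mathrm{OPT}_{\rm add}.
$$

Substituting into (6) with $s=1+10\delta$ proves the theorem. ∎

## 6. Conclusion

With pausing, free migration and a small amount of extra speed, resource fairness raises worst-case latency by a factor $\Theta(1+\Lambda/m)$. A policy that knows neither arrivals nor lengths achieves this order. Against a fair benchmark on one worker, a constant ratio requires a speed bounded away from one, and a constant speed suffices. When the aim is only to keep the externality small relative to cost, the logarithm disappears on one worker, provided $U$ is bounded.

**Discussion: remaining gaps.** Theorems 3 and 4 place the critical speed between $9/8$ and $3072$, and we do not know its value. Our policies also retain the KV caches of all paused requests, and the many-worker bound uses free migration. We have not determined the price of fairness when memory is bounded or migration is forbidden.
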